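# A short convergence proof for the convex–weakly convex progressive decoupling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** De Oliveira and Souza proposed a progressive decoupling method for minimizing a difference of convex and weakly convex functions over the intersection of a closed convex set and a linear subspace. This note derives its convergence from one elementary inequality, evaluated at two test points. No theory of monotone operators or proximal point methods is needed. Under their relative interior condition, cluster points of an infinite sequence of serious iterates are critical. The last serious iterate, if there is one, is critical when the penalty function is continuous and exact. Neither conclusion requires a bounded level set. The original theorem also asserts that the stopping measure has lower limit zero when there are infinitely many serious steps. We show that this is false under the printed hypotheses, and prove it whenever the penalized objective is bounded below along the serious iterates.

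**Keywords** Nonconvex optimization · Progressive decoupling · Weak convexity · Convergence analysis

**Mathematics Subject Classification** 49J52 · 65K05 · 90C26

## 1 Introduction

This note concerns the *convex–weakly convex progressive decoupling algorithm* (CwC-PDA) of de Oliveira and Souza [1]. The method replaces a nonconvex objective by a strongly convex model built at a stability center, and applies progressive decoupling steps [2] to that model. An iteration is *serious* if a descent test allows the center to move, and *null* otherwise. The main result on the method is [1, Thm. 3.1].

For convex problems, progressive decoupling is a scaled form of Spingarn's method of partial inverses [3], and it includes progressive hedging [4]. Its convergence is usually deduced from that of the proximal point algorithm, as are the extensions in [5, 6]. Other methods for nonsmooth nonconvex problems rely on a safeguarded augmented Lagrangian [7] or on vanishing stepsizes [8]. These works do not treat CwC-PDA, and the proof in [1] is the only one we know. It handles null steps through the convergence theorem of [2], followed by an argument by contradiction. It handles serious steps by passing to the limit in an inclusion whose right-hand side is a sum of two possibly unbounded sets.

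Our proof uses only the quadratic growth of the subproblem around its solution. When the center stops moving, we evaluate this inequality at the minimizer of the model, and the errors telescope. When the center keeps moving, we evaluate it at a translate of the subproblem's solution along the subspace, and the multiplier cancels. Thus the multipliers never have to be shown to converge, and in the second case they need not even be bounded.

Several ingredients are borrowed. The stabilization of the prox-parameter is due to Syrtseva, de Oliveira, Demassey and van Ackooij [9]. The division into two cases and the use of the descent test follow [1]. The telescoping estimate is a strongly convex instance of the classical Fejér inequality for splitting methods; see [3, 4] and [10, App. A]. Approximating a feasible point by test points for perturbed problems is a familiar device from the stability theory of convex systems [11], used for difference-of-convex algorithms in [12]. Our contribution is the reduction of the whole analysis to one inequality, with explicit test points.

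We prove every assertion of [1, Thm. 3.1] except one, which is false as printed. With infinitely many serious steps, the stopping measure $v_k$ need not satisfy $\liminf_k v_k=0$ merely because the feasible level set is bounded (Example 4.1). We prove this clause under a condition weaker than the one that the argument in [1] actually uses. We also make explicit the continuity of the penalty function, which is used tacitly in [1] and cannot be omitted (Example 4.2). All references to [1] are to the preprint dated July 1, 2024.

Section 2 fixes the setting. Section 3 states the algorithm and proves the theorem. Section 4 gives the two examples, and Section 5 concludes.

**Notation.** The inner product and norm are Euclidean. For a convex set $C$, we write $\operatorname{aff}C$, $\operatorname{ri}C$, $N_C$ and $\delta_C$ for its affine hull, relative interior, normal cone and indicator function. The convex and Clarke subdifferentials are denoted by $\partial$ and $\partial^{\mathsf C}$.

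## 2 Preliminaries

### 2.1 Problem statement

Consider
$$
\min_{x\in X\cap S} f(x),\qquad f:=c-w, \tag{1}
$$
under the assumptions of [1]:

i) $c:\mathbb R^n\to\mathbb R$ is convex;

ii) $w:\mathbb R^n\to\mathbb R$ is such that $w+\frac{\mu_w}{2}\|\cdot\|^2$ is convex for some $\mu_w\ge0$;

iii) $X$ is closed and convex, $S$ is a linear subspace, and $\operatorname{ri}X\cap S\ne\emptyset$.

A *penalty function* is a function $P:\mathbb R^n\to\mathbb R_+$ that vanishes exactly on $X$. We set $F:=f+P$.

### 2.2 Key variational concepts

Only the following standard facts are used.

**(A)** The functions $c$ and $w$ are locally Lipschitz. The mapping $\partial^{\mathsf C}w$ is locally bounded and has closed graph [13, Props. 2.1.2, 2.1.5]. Moreover [14, Prop. 4.8],
$$
w(x)\ge w(z)+\langle g,x-z\rangle-\tfrac{\mu_w}{2}\|x-z\|^2\qquad\text{for all }x,z\text{ and }g\in\partial^{\mathsf C}w(z).
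$$

**(B)** Let $\varphi:\mathbb R^n\to\mathbb R$ be strongly convex with modulus $\alpha>0$. On a nonempty closed convex set $C$ it has a unique minimizer $p$, and $\varphi(x)\ge\varphi(p)+\frac\alpha2\|x-p\|^2$ for all $x\in C$.

**(C)** Let $p$ minimize a convex function $\varphi:\mathbb R^n\to\mathbb R$ over $X\cap S$. Then $0\in\partial\varphi(p)+N_{X\cap S}(p)$, and there is $y\in S^\perp$ such that $p$ minimizes $\varphi-\langle y,\cdot\rangle$ over $X$. These statements are the sum rule [15, Thm. 23.8] for $\varphi+\delta_{X\cap S}$ and for $(\varphi+\delta_X)+\delta_S$, the latter being valid by iii).

**(D)** The set $\operatorname{ri}X\cap S$ is dense in $X\cap S$. Indeed, the segment from a point of $\operatorname{ri}X\cap S$ to a point of $X\cap S$ lies in $\operatorname{ri}X\cap S$, except possibly for its last endpoint [15, Thm. 6.1].

### 2.3 Necessary optimality conditions

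As in [1], a point $\bar x\in X\cap S$ is *critical* for (1) if
$$
0\in\partial c(\bar x)-\partial^{\mathsf C}w(\bar x)+N_{X\cap S}(\bar x).
$$
By (C), it suffices that $\bar x$ minimize $c-\langle \bar g,\cdot\rangle+\frac\mu2\|\cdot-\bar x\|^2$ over $X\cap S$ for some $\bar g\in\partial^{\mathsf C}w(\bar x)$ and $\mu\ge0$.

## 3 CwC Progressive Decoupling Algorithm

### 3.1 The algorithm

We write $z^k$, $g^k$, $r_k$ for the quantities called $x^{\ell_k}$, $g^{\ell_k}$, $r^{\ell_k}$ in [1]. The model at iteration $k$ is
$$
m_k(x):=c(x)-w(z^k)-\langle g^k,x-z^k\rangle+\tfrac{\mu_k}{2}\|x-z^k\|^2 .
$$

**Algorithm 1 (CwC-PDA [1]).**

*Step 0.* Take $z^1=x^1\in X\cap S$, $y^1\in S^\perp$, $g^1\in\partial^{\mathsf C}w(z^1)$, $\mu_1>0$, $\kappa\in(0,\frac12)$ and $0<r_{\min}\le r_1\le r_{\max}<\infty$. Repeat Steps 1 and 2 for $k=1,2,\dots$

*Step 1.* Compute
$$
\hat x^k=\operatorname*{argmin}_{x\in X}\Big\{m_k(x)-\langle y^k,x\rangle+\tfrac{r_k}{2}\|x-x^k\|^2\Big\}, \tag{2}
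$$
$$
x^{k+1}=\operatorname{proj}_S(\hat x^k),\qquad y^{k+1}=y^k-r_k(\hat x^k-x^{k+1}). \tag{3}
$$

*Step 2.* Set $v_k=\max\{\|x^{k+1}-z^k\|^2,\ \|y^{k+1}-y^k\|^2,\ \|x^{k+1}-x^k\|^2\}$.

- *Serious step.* If $F(x^{k+1})\le F(z^k)-\frac\kappa2v_k$, set $z^{k+1}=x^{k+1}$ and $\mu_{k+1}=\mu_k$. Choose $g^{k+1}\in\partial^{\mathsf C}w(z^{k+1})$ and $r_{k+1}\in[r_{\min},r_{\max}]$.
- *Null step.* Otherwise keep $(z^{k+1},g^{k+1},r_{k+1})=(z^k,g^k,r_k)$ and compute
$$
\nu_k=2\max\left\{\frac{w(z^k)+\langle g^k,x^{k+1}-z^k\rangle-w(x^{k+1})}{\|x^{k+1}-z^k\|^2},\,0\right\},
$$
with $0/0$ read as $0$. Set $\mu_{k+1}=\nu_k+1$ if $\nu_k\ge\mu_k-2\kappa$, and $\mu_{k+1}=\mu_k$ otherwise.

By construction, $\hat x^k\in X$, $x^k,z^k\in S$ and $y^k\in S^\perp$. The center $z^k$ may lie outside $X$.

### 3.2 Convergence analysis

Assumptions i)–iii) hold throughout. Apply (B) to (2) and discard the nonnegative term $\frac{r_k}{2}\|\hat x^k-x^k\|^2$. This gives the inequality on which the analysis rests:
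$$
m_k(x)-m_k(\hat x^k)-\langle y^k,x-\hat x^k\rangle+\tfrac{r_k}{2}\|x-x^k\|^2\ \ge\ \tfrac{\mu_k+r_k}{2}\|x-\hat x^k\|^2\qquad\forall x\in X. \tag{4}
$$

**Lemma 3.1** (cf. [9]) *There is $\mu>0$ such that, for all large $k$, we have $\mu_k=\mu$, and $\nu_k<\mu-2\kappa$ if step $k$ is null.*

*Proof* By (A), $\nu_k\le\mu_w$. Each update $\mu_{k+1}=\nu_k+1$ therefore raises the parameter by at least $1-2\kappa>0$, to a value at most $\mu_w+1$. Only finitely many such updates can occur. □

Suppose that there are finitely many serious steps. Then $(z^k,g^k,r_k,m_k)$ is eventually constant, and we denote it by $(z,g,r,m)$. Let $\tilde x$ be the unique minimizer of $m$ over $X\cap S$. Following [1], we call $P$ *exact* if $\tilde x$ also minimizes $m+P$ over $S$. Since $z\in S$ and $m(z)=f(z)$, exactness implies
$$
m(\tilde x)\le F(z). \tag{5}
$$

**Proposition 3.1 (Finitely many serious steps)** *If there are finitely many serious steps, then $x^k\to\tilde x$ and $v_k\to\|\tilde x-z\|^2$. If, in addition, $P$ is continuous at $\tilde x$ and (5) holds, then $\tilde x=z$ and $z$ is critical.*

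*Proof* Throughout, $k$ is large. By (C), there is $\tilde y\in S^\perp$ with
$$
m(\hat x^k)-m(\tilde x)-\langle\tilde y,\hat x^k-\tilde x\rangle\ge0 .
$$
Put $a^k=x^k-\tilde x\in S$, $b^k=(y^k-\tilde y)/r\in S^\perp$ and $d^k=\hat x^k-\tilde x$. Add the last inequality to (4) at $x=\tilde x$ and multiply by $2/r$:
$$
\|a^k\|^2+2\langle b^k,d^k\rangle\ge\big(1+\tfrac\mu r\big)\|d^k\|^2 .
$$
By (3), $a^{k+1}-b^{k+1}=d^k-b^k$. Since $a^{k+1}\perp b^{k+1}$, we obtain
$$
\|a^{k+1}\|^2+\|b^{k+1}\|^2=\|d^k-b^k\|^2\le\|a^k\|^2+\|b^k\|^2-\tfrac\mu r\|d^k\|^2 .
$$
Hence $\sum_k\|d^k\|^2<\infty$, and $\hat x^k\to\tilde x\in S$. Now (3) gives $x^{k+1}\to\tilde x$ and $y^{k+1}-y^k\to0$, so $v_k\to\|\tilde x-z\|^2$.

For the second assertion, the inequality $\nu_k<\mu-2\kappa$ and the failure of the descent test give, respectively,
$$
m(x^{k+1})\ge f(x^{k+1})+\kappa\|x^{k+1}-z\|^2,\qquad f(x^{k+1})+P(x^{k+1})>F(z)-\tfrac\kappa2v_k .
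$$
Add them and let $k\to\infty$. Since $P(x^{k+1})\to P(\tilde x)=0$,
$$
m(\tilde x)\ge F(z)+\tfrac\kappa2\|\tilde x-z\|^2 .
$$
By (5), $\tilde x=z$. Thus $z$ minimizes $m$ over $X\cap S$, and it is critical by §2.3. □

**Proposition 3.2 (Infinitely many serious steps)** *Suppose that the set $K$ of serious iterations is infinite. Then every cluster point of $\{z^k\}$ is critical. If $\inf_kF(z^k)>-\infty$, which is the case whenever a cluster point exists, then $\sum_{k\in K}v_k<\infty$.*

*Proof* The sequence $\{F(z^k)\}$ is nonincreasing, and summing the descent test gives
$$
\tfrac\kappa2\sum_{k\in K}v_k\le F(z^1)-\inf_kF(z^k).
$$
Let $\bar x$ be a cluster point of $\{z^k\}$. Since $F\ge f$ and $f$ is continuous, $\inf_kF(z^k)\ge f(\bar x)$, so the sum is finite.

The center moves only at serious steps. Using (A), we can therefore choose a subsequence of $K$ along which
$$
z^k\to\bar x,\qquad g^k\to\bar g\in\partial^{\mathsf C}w(\bar x),\qquad r_k\to\bar r>0 .
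$$
All limits below are taken along this subsequence. As $v_k\to0$, the points $x^{k+1}$, $x^k$ and $\hat x^k=x^{k+1}-(y^{k+1}-y^k)/r_k$ all tend to $\bar x$. In particular, $\bar x\in X\cap S$.

Fix $u\in\operatorname{ri}X\cap S$ and set
$$
u^k:=\hat x^k+u-\bar x .
$$
These points lie in $\operatorname{aff}X$ and tend to $u\in\operatorname{ri}X$, so they lie in $X$ for large $k$. Take $x=u^k$ in (4). The multiplier term vanishes, because $u^k-\hat x^k=u-\bar x\in S$ and $y^k\in S^\perp$. In the limit, both sides contain $\frac{\mu+\bar r}{2}\|u-\bar x\|^2$, and what remains is
$$
c(u)-c(\bar x)-\langle\bar g,u-\bar x\rangle\ge0 .
$$
By (D) and the continuity of $c$, this holds for all $u\in X\cap S$. Hence $\bar x$ is critical by §2.3. □

**Theorem 3.1** *Apply Algorithm 1 to problem (1) under assumptions i)–iii). Then $\mu_k$ is eventually constant, and the following statements hold.*

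*a) Suppose that there are finitely many serious steps, with last center $z$ and last model $m$. Then $x^k$ converges to the unique minimizer $\tilde x$ of $m$ over $X\cap S$, and $v_k\to\|\tilde x-z\|^2$. If $P$ is exact and continuous at $\tilde x$, then $\tilde x=z$ is critical.*

*b) Suppose that there are infinitely many serious steps. Then every cluster point of $\{z^k\}$ is critical. Moreover, $\liminf_kv_k=0$ if $\inf_kF(z^k)>-\infty$, and in particular if $\{z^k\}$ has a cluster point.*

*Proof* Combine Lemma 3.1 with Propositions 3.1 and 3.2, recalling that exactness implies (5). □

**Corollary 3.1** *Assume i)–iii), that $\operatorname{proj}_S(X)\subset X$, and that the level set*
$$
\mathcal L:=\{x\in X\cap S: f(x)\le f(x^1)\}
$$
*is bounded. Then the iterates do not depend on $P$, the sequence $\{z^k\}$ is bounded, all its cluster points are critical, and $\liminf_kv_k=0$.*

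*Proof* Every $x^k$ is feasible, so $P$ is evaluated only where it vanishes, and we may take $P=\operatorname{dist}(\cdot,X)$. The descent test keeps $z^k$ in $\mathcal L$. If there is a last center $z$, its feasibility gives $m(\tilde x)\le m(z)=F(z)$, which is (5). Apply the two propositions. □

### 3.3 Additional comments

Theorem 3.1 differs from the printed statement of [1, Thm. 3.1] in four respects.

1. Boundedness of $\mathcal L$ is assumed there. Item a) and the criticality assertion in item b) do not need it.

2. The limit of $v_k$ in item a) is printed there as $\|\tilde x-z\|$. The definition of $v_k$ requires the square.

3. Continuity of $P$ is not listed there. The proof of [1, Prop. 3.1] uses $P(x^{k+1})\to0$, exactly as we do, and the penalties proposed in [1] are continuous.

4. The clause $\liminf_kv_k=0$ in item b) is asserted there from boundedness of $\mathcal L$ alone. The proof of [1, Prop. 3.2] uses the inclusion $\{z^k\}\subset\mathcal L$, which can fail because centers need not be feasible. Whenever that inclusion holds and $\mathcal L$ is bounded, a cluster point exists and Theorem 3.1 b) gives the clause.

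The condition $\inf_kF(z^k)>-\infty$ also holds in each of the following cases:

- $F$ is bounded below on $S$;
- the penalized level set $\{x\in S:F(x)\le f(x^1)\}$ is bounded;
- $X$ is bounded, since $z^k\in\operatorname{proj}_S(X)$.

The clause in item b) can fail only if both $F(z^k)\to-\infty$ and $\|z^k\|\to\infty$.

## 4 Two Examples

The examples justify comments 4 and 3 above and play no role in the proof. In both,
$$
n=2,\qquad S=\mathbb R\times\{0\},\qquad c=0,\qquad y^1=0,\qquad \mu_1=1,\qquad r_k\equiv1,
$$
and $\kappa\in(0,\frac12)$ is arbitrary. We write $x^k=(t_k,0)$ and $y^k=(0,\eta_k)$.

**Example 4.1 (A bounded feasible level set does not force $\liminf_kv_k=0$)** Take
$$
X=\{(t,t):t\in\mathbb R\},\qquad w(s,t)=4s^2+s,\qquad P(s,t)=|s-t|,\qquad x^1=0 .
$$
Assumptions i)–iii) hold, $P$ is convex and continuous, and $\mathcal L=\{0\}$. We show by induction that
$$
z^k=x^k,\qquad \mu_k=1,\qquad t_k\ge0,\qquad \eta_k\ge-2t_k .
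$$
These relations hold at $k=1$. If they hold at $k$, subproblem (2) consists in minimizing
$$
-(8t_k+1+\eta_k)\,t+(t-t_k)^2+t^2
$$
over $t\in\mathbb R$. Hence
$$
t_{k+1}=\tfrac14(10t_k+1+\eta_k)\ge2t_k+\tfrac14,\qquad \eta_{k+1}=\eta_k-t_{k+1}\ge-2t_{k+1},
$$
and $v_k=t_{k+1}^2$. Since $F(t,0)=-4t^2$ for $t\ge0$,
$$
F(z^k)-F(x^{k+1})=4(t_{k+1}^2-t_k^2)\ge3t_{k+1}^2\ge\tfrac\kappa2v_k .
$$
The step is serious, which completes the induction. Thus every step is serious and $v_k\to\infty$.

**Example 4.2 (Exactness does not suffice without continuity)** Take
$$
X=\{(s,t):s\le t\},\qquad w(s,t)=4s,\qquad x^1=(-1,0),
$$
and let $P=0$ on $X$ and $P=8$ elsewhere. Assumptions i)–iii) hold, and $\mathcal L=[-1,0]\times\{0\}$. The first model satisfies $m(s,0)=\frac12(s-3)^2-4$, so $\tilde x=0$ and $m(\tilde x)=\frac12$. The penalty is exact for this model, because $m+P\ge4$ on $S\setminus X$.

We show by induction that all steps are null, that $\mu_k=1$, and that
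$$
t_k=(4k-6)2^{-k},\qquad \eta_k=(4k+2)2^{-k}-3 .
$$
The formulas hold at $k=1$. Assume them at $k$, and put $\tau=(4k-2)2^{-k-1}\in(0,\frac34]$. At $(\tau,\tau)$, the objective of (2) has gradient
$$
(2\tau-t_k-3,\ 2\tau-\eta_k)=(3-2^{2-k})\,(-1,1),
$$
which is an inward normal to $X$. Hence $\hat x^k=(\tau,\tau)$, and (3) gives the formulas at $k+1$. The step is null because $F(x^{k+1})=8-4\tau>4=F(x^1)$. The prox-parameter is unchanged because $\nu_k=0$.

The last center is therefore $x^1$. It differs from $\tilde x$, and it is not critical, since $f(s,0)=-4s$ and $X\cap S=(-\infty,0]\times\{0\}$.

## 5 Conclusions

Under assumptions i)–iii), the analysis of CwC-PDA reduces to inequality (4) and the descent test. The test point $\tilde x$ replaces the convergence theorem for progressive decoupling. The test points $\hat x^k+u-\bar x$ replace the limit argument for unbounded subdifferentials. The criticality conclusions of [1] follow without a bounded level set, with a continuous exact penalty needed only in the case of finitely many serious steps. When there are infinitely many serious steps, the stopping measure has lower limit zero provided the penalized objective is bounded below along the centers. Boundedness of the feasible level set alone does not guarantee this.
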